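# EFFICIENT VALUE ESTIMATION BY RECURSIVE KERNEL UPDATES, DOWN TO THE CRITICAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-horizon Markov Decision Problem with states in $[0,1]^d$, finitely many controls and bounded costs. It is observed through $n$ independent episodes in which every control has probability bounded below. We run the kernel update of Barty, Girardeau, Roy and Strugarek with a superposition of Gaussian kernels, and we average the iterates.

For a given policy whose Q-functions have smoothness $s>0$ and whose density ratios have smoothness $s'>0$, this average is a semiparametrically efficient estimator of the value whenever $s+s'>d/2$. It needs no tuning and estimates no density ratio. The threshold is sharp. Below it, every estimator has worst-case mean square error at least of order $2^T/n$ in horizon $T$, on problems whose efficient variance is at most 3. If the control probabilities are unknown, the minimax rate below the threshold is $n^{-(s+s')/d+o(1)}$, and the same algorithm attains it.

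For the optimal value, we assume Hölder Q-functions, bounds on the densities, a known margin exponent $\kappa\le1$ and some $s'>0$. A double Q-learning variant is then efficient if $\kappa s>d/2$. If $\kappa s<d/2$, no estimator is uniformly $\sqrt n$-consistent.

## 1. Introduction

Solving a Markov Decision Problem (MDP) produces a policy and a number, its expected cost. For the operator of a hydro-power plant, this number is the worth of the water in the reservoir. When it is computed from $n$ simulated or recorded episodes, one would like an error of order $1/\sqrt n$, the smallest possible variance, and a confidence interval.

With finitely many states, Q-learning [WD92] combined with Polyak averaging [PJ92] achieves this [LYL+23]. For continuous states, Ormoneit and Sen [OS02] proposed a batch kernel method. Barty, Girardeau, Roy and Strugarek [BGRS06] then gave a recursive one, in which each temporal difference adds a kernel to the current Q-function. They proved convergence, without a rate, and valued recursion for its computational convenience.

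Efficient estimation with continuous states has since followed another route. Importance sampling has a variance that can grow exponentially with the horizon. The doubly robust estimator of Kallus and Uehara [KU20] avoids this by fitting both the Q-functions and certain density ratios, and it requires the product of the two estimation errors to be $o(n^{-1/2})$. At the minimax rates for smoothness $s$ and $s'$ in dimension $d$, this means $ss'>d^2/4$. Related methods use sieves [SZLS22] or balancing weights [WQW23], and the optimal value is treated in [LvdL16, SZLS22, LLA+26].

For a single decision date, the true threshold is known to be $s+s'=d/2$ [RLTV08, RTLV09]. When $s=s'$, this is half of the smoothness above. The threshold is reached by U-statistics whose order grows with $n$ [LMNR17], and in certain cases by cross-fitted splines [NR18]. We know of no earlier estimator that reaches it with several decision dates.

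We show that the recursion of [BGRS06], with a suitable kernel and averaged iterates, reaches the threshold for every fixed horizon. The reason is the recursion itself. Each episode is used once, so for a given policy the mean of the iterates obeys a noiseless recursion. We bound the bias by the product of two *approximation* errors, where the doubly robust bound involves two *estimation* errors. The bound holds on any state space, and does not require the Bellman operator to preserve smoothness. We extend the result to the optimal value, under density and margin conditions, by letting a second run of Q-learning choose the controls.

In section 2, we state the algorithm, bound its error, and prove efficiency for a given policy and for the optimal value. In section 3, we build three tasks which show that the thresholds cannot be lowered.

## 2. Theoretical Framework

2.1. **The estimation problem.** Let $S$ be a measurable state space and $\mathbb U$ a finite set of controls. The dynamics are
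$$X_{j+1}=f_j(X_j,U_j,W_{j+1}),\qquad j=0,\dots,T-1,$$
where $X_0,W_1,\dots,W_T$ are independent. The cost at date $j$ is $L_j=L_j(X_j,U_j,W_{j+1})\in[-1,1]$. Any final cost is included in $L_{T-1}$, and all mappings are measurable.

Given the past, $U_j$ is drawn with probabilities $\pi_j(u\mid X_j)\ge\underline\pi>0$. We write $Z_j=(X_j,U_j)$. We observe the states, controls and costs of independent episodes, indexed by a superscript $k\ge1$. We denote by $\mathbb E^k$ the expectation given the first $k$ episodes. The algorithms below use neither $f_j$ nor $\pi_j$.

A policy is a family $\gamma$ of mappings $\gamma_j:S\to\mathbb U$. Let $Q_j^\gamma(x,u)$ be the expected cost from date $j$ on, when $u$ is applied at $x$ and $\gamma$ is followed afterwards. The value of the policy is $v^\gamma=\mathbb E\,Q_0^\gamma(X_0,\gamma_0(X_0))$. A star refers to an optimal policy $\gamma^*$. For a family $q=(q_j)_{j<T}$ of functions on $S\times\mathbb U$, with $q_T=0$, let
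$$D_j^\gamma q=q_j(Z_j)-q_{j+1}\big(X_{j+1},\gamma_{j+1}(X_{j+1})\big),\qquad \xi_j^\gamma=L_j-D_j^\gamma Q^\gamma .$$
Then $|\xi_j^\gamma|\le2T$, and the dynamic programming equation reads $\mathbb E[\xi_j^\gamma\mid Z_j]=0$.

2.2. **Density ratios and efficiency.** The law of $Z_j$ under $\gamma$ has a density $w_j^\gamma$ with respect to its sampling law:
$$w_j^\gamma(Z_j)=\mathbb E\Big[\prod_{i\le j}\frac{\mathbf 1\{U_i=\gamma_i(X_i)\}}{\pi_i(U_i\mid X_i)}\,\Big|\,Z_j\Big]\le\underline\pi^{-T}.\tag{1}$$
In the nonparametric Markov model, the efficient influence function of $v^\gamma$ is [KU20]
$$\varphi^\gamma=Q_0^\gamma(X_0,\gamma_0(X_0))-v^\gamma+\sum_{j<T}w_j^\gamma(Z_j)\,\xi_j^\gamma,$$
whether or not $\pi$ is known. Let $\varphi_k^\gamma$ be its value on episode $k$. An estimator $v_n$ is *efficient* if
$$v_n=v^\gamma+\frac1n\sum_{k=1}^n\varphi_k^\gamma+o_{\mathbb P}(n^{-1/2}).\tag{2}$$
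In that case $\sqrt n(v_n-v^\gamma)$ is asymptotically normal with variance $\operatorname{Var}\varphi^\gamma$, the smallest possible among regular estimators.

2.3. **Averaged Q-learning with kernels.** Let $K_j$ be measurable positive semidefinite kernels on $S\times\mathbb U$, with $K_j(z,z)\le1$ and with separable reproducing kernel Hilbert spaces $H_j$. Let $(\rho_k)$ be positive steps, $t_n=\sum_{k<n}\rho_k$, and let $(\gamma^k)$ be a sequence of policies.

**Algorithm 2.1.** *Set $Q_j^0=0$ for all $j$. Step $k+1$, $k\ge0$:*

- *Observe episode $k+1$. For $j<T$, with $Q_T^k=0$, compute*
$$\Delta_j^{k+1}=L_j^{k+1}+Q_{j+1}^k\big(X_{j+1}^{k+1},\gamma_{j+1}^k(X_{j+1}^{k+1})\big)-Q_j^k(Z_j^{k+1}).$$
- *Update $Q_j^{k+1}=Q_j^k+\rho_k\,\Delta_j^{k+1}K_j(Z_j^{k+1},\cdot)$.*

*After $n$ steps, the estimate is the running average*
$$v_n=\frac1{t_n}\sum_{k<n}\rho_k\,Q_0^k\big(X_0^{k+1},\gamma_0^k(X_0^{k+1})\big).$$

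When $\gamma^k$ is greedy for $Q^k$, the update is that of [BGRS06]. There, the typical kernel is a Gaussian whose bandwidth decreases with $k$. For $S\subset\mathbb R^d$ we shall instead use all dyadic bandwidths at once, with slowly decreasing steps:
$$K_j\big((x,u),(x',u')\big)=\mathbf 1\{u=u'\}\,\Gamma(x-x'),\qquad\Gamma(x)=\sum_{l\ge0}\frac{e^{-4^l|x|^2}}{(l+1)(l+2)},\qquad\rho_k=\frac1{36\log(k+3)}.\tag{3}$$

2.4. **Error bound.** In this subsection the kernels are arbitrary, the policies $\gamma^k$ are deterministic, and $C$ depends only on $T$ and $\underline\pi$. With $\lambda=4/\underline\pi$ and $H=\prod_jH_j$, define
$$\|q\|^2=\sum_j\lambda^j\,\mathbb E\,q_j(Z_j)^2,\qquad\langle q,g\rangle_H=\sum_j\lambda^j\langle q_j,g_j\rangle_{H_j},\qquad a_k(q,g)=\sum_j\lambda^j\,\mathbb E\big[(D_j^{\gamma^k}q)\,g_j(Z_j)\big].$$
We have $\|q\|\le\|q\|_H$ and $|q_j(z)|\le\|q\|_H$. Moreover $\mathbb E\,q_j(X_j,\gamma_j(X_j))^2\le\underline\pi^{-1}\mathbb E\,q_j(Z_j)^2$ for every policy. By the choice of $\lambda$, the second term of $D^\gamma q$ therefore has weighted $L^2$ norm at most $\|q\|/2$. Hence
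$$\sum_j\lambda^j\,\mathbb E(D_j^\gamma q)^2\le\tfrac94\|q\|^2,\qquad|a_k(q,g)|\le\tfrac32\|q\|\|g\|,\qquad a_k(q,q)\ge\tfrac12\|q\|^2.\tag{4}$$

Put $R^k=Q^{\gamma^k}$ and $\omega_j^k=\lambda^{-j}w_j^{\gamma^k}$. The sum defining $a_k(q,\omega^k)$ telescopes, so that
$$a_k(q,\omega^k)=\mathbb E\,q_0(X_0,\gamma_0^k(X_0)).\tag{5}$$
Finally, we introduce two approximation errors, in which no noise appears:
$$A_n^2=\frac1{t_n}\min_{F\in H}\Big(\|F\|_H^2+\sum_{k<n}\rho_k\|R^k-F\|^2\Big),\qquad B_n^2=\frac1{t_n}\min_{G\in H}\Big(\|G\|_H^2+\sum_{k<n}\rho_k\|\omega^k-G\|^2\Big).$$

The following lemma is the usual energy argument of online least squares [CLW96].

**Lemma 2.2.** *Let $\rho_k\le1/36$, and let $b_k$ be bilinear forms satisfying the last two inequalities of (4). Let $(y^k)$ be an adapted sequence in $H$, and let $y^0$, the $r^k$ and $\varsigma\ge0$ be deterministic. Suppose that, for all $g\in H$,*
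$$\mathbb E^k\langle y^{k+1}-y^k,g\rangle_H=\rho_kb_k(r^k-y^k,g),\qquad\mathbb E^k\|y^{k+1}-y^k\|_H^2\le\rho_k^2\big(\varsigma+\tfrac92\|r^k-y^k\|^2\big).$$
*Then*
$$\mathbb E\|y^k\|_H^2+\tfrac12\sum_{i<k}\rho_i\,\mathbb E\|y^i\|^2\le\|y^0\|_H^2+\sum_{i<k}\big(10\rho_i\|r^i\|^2+\varsigma\rho_i^2\big).$$
*If $(y^k)$ is deterministic, the first assumption implies the second with $\varsigma=0$.*

**Proof :** Expand $\|y^{k+1}\|_H^2$, use
$$2b_k(r-y,y)\le3\|r\|\|y\|-\|y\|^2\le9\|r\|^2-\tfrac34\|y\|^2,\qquad\tfrac92\rho_k\|r-y\|^2\le\tfrac14\big(\|r\|^2+\|y\|^2\big),$$
and sum over the steps. In the deterministic case, $\|g\|\le\|g\|_H$ gives $\|y^{k+1}-y^k\|_H\le\frac32\rho_k\|r^k-y^k\|$. □

**Theorem 2.3.** *If the policies $\gamma^k$ are deterministic and the steps are nonincreasing with $\rho_0\le1/36$, then for all $n\ge1$,*
$$\mathbb E\Big(v_n-\frac1{t_n}\sum_{k<n}\rho_k\big(v^{\gamma^k}+\varphi^{\gamma^k}_{k+1}\big)\Big)^2\le C\Big(A_n^2B_n^2+\frac{A_n^2+B_n^2}{t_n}+\frac1{t_n^2}\sum_{k<n}\rho_k^3\Big).\tag{6}$$

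The proof uses an adjoint recursion, as in the numerical analysis of linear functionals [GS02]. This recursion runs backward through the iterations and learns the density ratios without noise. It is never computed.

**Proof :** We drop the index $n$ from $t,A,B$, and let $F,G$ attain the two minima. On episode $k+1$,
$$\Delta_j^{k+1}=\xi_j^{\gamma^k}+D_j^{\gamma^k}(R^k-Q^k).\tag{7}$$
By the reproducing property, for every deterministic $g\in H$,
$$\langle Q^{k+1}-Q^k,g\rangle_H=\rho_k\,a_k(R^k-Q^k,g)+\rho_kN_{k+1}(g),\tag{8}$$
where $N_{k+1}(g)$ is $\sum_j\lambda^j\Delta_j^{k+1}g_j(Z_j^{k+1})$ minus its expectation under $\mathbb E^k$.

1\. *Energy of the iterates.* By (4), (7) and (8), Lemma 2.2 applies to $y^k=Q^k-F$ and $r^k=R^k-F$, with $\varsigma=C$. For every $k\le n$ it yields
$$\sum_{i<k}\rho_i\,\mathbb E\|Q^i-R^i\|^2\le CtA^2+C\sum_{i<k}\rho_i^2.$$
Since the steps are nonincreasing, summation by parts gives
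$$\sum_{k<n}\rho_k^2\,\mathbb E\|Q^k-R^k\|^2\le CtA^2+C\sum_{k<n}\rho_k^3.\tag{9}$$
The lemma also applies to the deterministic sequence $\mathbb EQ^k-F$. Hence
$$\max_{k\le n}\|\mathbb EQ^k\|_H^2\le CtA^2.\tag{10}$$

2\. *Pointwise second moments.* Let $M_j=\max_{k\le n}\sup_z\mathbb E\,Q_j^k(z)^2$, which is finite, and let $M_T=0$. Since $Q^k$ is independent of episode $k+1$,
$$\mathbb E\big[(\Delta_j^{k+1})^2\mid\text{episode }k+1\big]\le3(1+M_j+M_{j+1}).\tag{11}$$

Fix $j$, $z$ and $m\le n$. Let $y^m\in H$ have $j$-th component $\lambda^{-j}K_j(z,\cdot)$ and all other components zero. Define $y^k$ for $k<m$ by
$$\langle q,y^k-y^{k+1}\rangle_H=-\rho_k\,a_k(q,y^{k+1}),\qquad\forall q\in H.$$
The components of $y^k$ with index below $j$ remain zero. Lemma 2.2, in reversed time and with the transposed forms, gives
$$\sum_{k<m}\rho_k\|y^{k+1}\|^2\le2\|y^m\|_H^2\le2\lambda^{-j}.$$
By (8), the increments of $\langle Q^k-\mathbb EQ^k,y^k\rangle_H$ are $\rho_kN_{k+1}(y^{k+1})$. Thus
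$$Q_j^m(z)-\mathbb EQ_j^m(z)=\sum_{k<m}\rho_kN_{k+1}(y^{k+1}).$$
Separating date $j$ from the later dates and using (11), we get
$$\mathbb E\,N_{k+1}(y^{k+1})^2\le\Big(6\lambda^jM_j+C\big(1+\max_{i>j}M_i\big)\Big)\|y^{k+1}\|^2.$$
As $\rho_k\le1/36$, it follows that $\operatorname{Var}Q_j^m(z)\le M_j/3+C(1+\max_{i>j}M_i)$. With (10), backward induction on $j$ gives
$$\max_jM_j\le C(1+tA^2).\tag{12}$$

3\. *The adjoint recursion.* Set $g^n=0$, and define the deterministic elements $g^k\in H$, $k<n$, by
$$\langle q,g^k-g^{k+1}\rangle_H=\rho_k\,a_k(q,\omega^k-g^{k+1}),\qquad\forall q\in H.\tag{13}$$
Lemma 2.2, applied in reversed time to $g^k-G$, gives
$$\|g^0\|_H^2+\sum_{k<n}\rho_k\|g^{k+1}-\omega^k\|^2\le CtB^2.\tag{14}$$
By (8) and (13), the increment of $\langle Q^k-F,g^k\rangle_H$ from $k$ to $k+1$ equals
$$\rho_k\Big(N_{k+1}(g^{k+1})-a_k(Q^k-R^k,\omega^k)-a_k(R^k-F,\omega^k-g^{k+1})\Big).$$
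We sum over $k$ and use $Q^0=0$ and $g^n=0$:
$$\sum_{k<n}\rho_k\,a_k(Q^k-R^k,\omega^k)=\mathcal B+\sum_{k<n}\rho_kN_{k+1}(g^{k+1}),\tag{15}$$
where
$$\mathcal B=-\langle F,g^0\rangle_H-\sum_{k<n}\rho_k\,a_k(R^k-F,\omega^k-g^{k+1}).$$
By (4), (14) and the Cauchy-Schwarz inequality, $|\mathcal B|\le CtAB$.

4\. *The remainder.* On episode $k+1$, define
$$Y_{k+1}=(Q_0^k-R_0^k)(X_0,\gamma_0^k(X_0))+\sum_j\lambda^j\Big(\omega_j^k(Z_j)\,D_j^{\gamma^k}(R^k-Q^k)+(g_j^{k+1}-\omega_j^k)(Z_j)\,\Delta_j^{k+1}\Big).$$
Equations (5), (7) and (15) give the exact identity
$$t\,v_n-\sum_{k<n}\rho_k\big(v^{\gamma^k}+\varphi_{k+1}^{\gamma^k}\big)=\mathcal B+\sum_{k<n}\rho_k\big(Y_{k+1}-\mathbb E^kY_{k+1}\big).$$
By (1), (4), (11) and (12),
$$\mathbb EY_{k+1}^2\le C\,\mathbb E\|Q^k-R^k\|^2+C(1+tA^2)\|g^{k+1}-\omega^k\|^2.$$
By (9) and (14), the martingale in the identity has variance at most $C\big(tA^2+\sum_{k<n}\rho_k^3+(1+tA^2)tB^2\big)$. Adding $\mathcal B^2$ and dividing by $t^2$ proves (6). □

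2.5. **Efficiency for a given policy.** Let $S\subset\mathbb R^d$ be covered by $O(\eta^{-d_0})$ balls of radius $\eta$ for every $\eta\le1$, where $0<d_0\le d$. Any bounded set qualifies with $d_0=d$.

We say that a function on $S$ has *smoothness $s$* if it is the restriction of a function $\psi$ on $\mathbb R^d$ satisfying one of the following conditions.

- (a) $\psi$ is in the Hölder space $C^s$: its derivatives of orders $0$ to $\lceil s\rceil-1$ are bounded, and the last ones are Hölder with exponent $s+1-\lceil s\rceil$. The laws of the $X_j$ are arbitrary.
- (b) $\psi$ is in the Sobolev space $W^{s,2}$, $d_0=d$, and $X_0,\dots,X_{T-1}$ have bounded densities.

Case (b) allows jumps when $s<1/2$. From now on, constants may also depend on the exponents and bounds in the assumptions.

**Lemma 2.4.** *Let $\|\cdot\|_\Gamma$ be the norm of the reproducing kernel Hilbert space of $\Gamma$. If $\psi$ has smoothness $s>0$, then for each $t\ge3$ there is a function $\psi_t$ such that, for all $j<T$,*
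$$\mathbb E(\psi-\psi_t)(X_j)^2+t^{-1}\|\psi_t\|_\Gamma^2\le C(\log t)^{d+4}\,t^{-\min(2s/d_0,\,1)}.$$

**Proof :** Take a Littlewood-Paley decomposition $\psi=\sum_{l\ge0}\psi^l$, where $\psi^l$ has spectrum in the ball of radius $2^{l+1}$. The norm of $\psi^l$ is at most $C2^{-ls}$, in $L^\infty$ in case (a) and in $L^2(\mathbb R^d)$ in case (b).

Let $\Phi_l$ be the probability density proportional to $e^{-4^l|x|^2}$. Dividing by its Fourier transform on that ball, we write $\psi^l=\Phi_l*b_l$. Here $b_l$ is the convolution of $\psi^l$ with an $L^1$-preserving dilate of a fixed Schwartz function, so it obeys the same bound as $\psi^l$. Since $\Gamma$ dominates its $l$-th term as a kernel, Plancherel's identity gives
$$\|\Phi_l*b\|_\Gamma\le(l+2)\,2^{ld/2}\|b\|_{L^2(\mathbb R^d)}.$$

In case (a), we set $b_l$ to zero at distance more than $2^{-l}\log t$ from $S$, a localization similar to that of [HS21]. This changes $\Phi_l*b_l$ on $S$ by at most $C2^{-ls}/t$. The remaining support has volume at most $C(\log t)^d2^{l(d_0-d)}$. In both cases, therefore,
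$$\|\Phi_l*b_l\|_\Gamma\le C(l+2)(\log t)^{d/2}\,2^{l(d_0/2-s)}.$$
Let $\psi_t$ be the sum of these functions over $l\le\lceil d_0^{-1}\log_2t\rceil$. Its root mean square error is at most $C(t^{-s/d_0}+t^{-1})$, and its norm is at most $C(\log t)^{2+d/2}t^{\max(1/2-s/d_0,\,0)}$. □

**Theorem 2.5.** *Let $\gamma$ be a policy such that every $Q_j^\gamma(\cdot,u)$ has smoothness $s>0$ and every $w_j^\gamma(\cdot,u)$ has smoothness $s'>0$. Run Algorithm 2.1 with $\gamma^k=\gamma$ and the choices (3).*

*(i) If $s+s'>d_0/2$, then $v_n$ is efficient. More precisely,*
$$n\,\mathbb E\Big(v_n-v^\gamma-\frac1n\sum_{k\le n}\varphi_k^\gamma\Big)^2\longrightarrow0.$$

*(ii) If $s+s'\le d_0/2$, then $\big(\mathbb E(v_n-v^\gamma)^2\big)^{1/2}\le C(\log n)^{d+5}\,n^{-(s+s')/d_0}$ for $n\ge2$.*

*Both statements are uniform over problems sharing the constants in the assumptions.*

**Proof :** We have $t_n\sim n\rho_n$ and $\sum_{k<n}\rho_k^i\sim n\rho_n^i$ for $i=2,3$. Lemma 2.4, applied for each date and control, gives
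$$A_n^2\le C(\log n)^{d+5}n^{-\min(2s/d_0,\,1)},\qquad B_n^2\le C(\log n)^{d+5}n^{-\min(2s'/d_0,\,1)}.$$
The last two terms of (6) are thus $o(1/n)$. So is the first if $s+s'>d_0/2$, because the two exponents are positive and then add up to more than 1. Otherwise the first term gives the rate in (ii).

Finally, the weighted and unweighted means of the $\varphi_k^\gamma$ differ by a centered variable whose variance is $\big(t_n^{-2}\sum_{k<n}\rho_k^2-1/n\big)\operatorname{Var}\varphi^\gamma=o(1/n)$. □

**Remark 2.6. Switching surfaces.** The ratio $w_j^\gamma$ usually jumps where $\gamma_j$ switches. Since $\gamma$ is known, we may multiply $K_j$ by $\mathbf 1\{\gamma_j(x)=\gamma_j(x')\}$. The space $H_j$ becomes the orthogonal sum of its restrictions to the level sets of $\gamma_j$. The same proof then gives Theorem 2.5 with smoothness assumed only on each level set separately.

2.6. **Efficiency for the optimal value.** Let $S=[0,1]^d$. Let $\operatorname{gap}_j(x)$ be the difference between the two smallest of the numbers $Q_j^*(x,u)$, $u\in\mathbb U$, counted with multiplicity. We make the following assumptions.

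- **(H1)** The law of $X_0$, and the laws of $X_{j+1}$ given $Z_j=z$ for $j<T-1$, have uniformly bounded densities. The densities of $X_0,\dots,X_{T-1}$ are bounded away from zero on $S$.
- **(H2)** Every $Q_j^*(\cdot,u)$ is the restriction of a $C^s$ function.
- **(H3)** For some $\kappa\in(0,1]$ and all $r>0$, the set $\{\operatorname{gap}_j\le r\}$ has volume at most $Cr^\kappa$.
- **(H4)** Every $w_j^*(\cdot,u)$ has smoothness $s'$ for some $s'>0$.

(H3) is the margin condition of [AT07], and transversal crossings give $\kappa=1$. Under (H1) and (H3), $\varphi^*$ is also the efficient influence function of the optimal value. Indeed, a perturbation of size $r$ with bounded scores moves $Q^*$ uniformly by $O(r)$. The loss from keeping $\gamma^*$ is then $O(r^{1+\kappa})=o(r)$, so the optimal value and the value of $\gamma^*$ have the same derivative.

Taking the minimum of noisy iterates creates a bias. As in double Q-learning [vH10], we therefore let a separate run choose the controls. Cut $S$ into cubes of side $h$, and call *cell* a cube paired with a control. Take an orthonormal basis of the polynomials of degree at most $p=\lfloor d/(2\kappa)\rfloor$ on the unit cube. Let $e(z)$ be the vector of its values at the rescaled position of $z$ in its cell. Define $\widetilde K_h(z,z')=e(z)\cdot e(z')$ if $z$ and $z'$ share a cell, and $0$ otherwise.

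**Algorithm 2.7.** *For $m\ge1$, set*
$$n_m=\lceil2^m/m\rceil,\qquad\varepsilon_m=\frac{2^{-m/(2+2\kappa)}}m,\qquad\alpha_m=\frac{\varepsilon_m^2}m,\qquad\frac1{h_m}=\max\Big(1,\big\lfloor(n_m\alpha_m/m^2)^{1/d}\big\rfloor\Big).$$

- *On $n_m$ separate episodes, run the update of Algorithm 2.1 from zero, with kernel $\widetilde K_{h_m}$, step $\alpha_m$, and the policy that is greedy for the current iterate. Call the result $\widetilde Q^{(m)}$.*
- *On the main episodes, run Algorithm 2.1 with the choices (3). For $2^m\le k<2^{m+1}$, take $\gamma^k$ greedy for $\widetilde Q^{(m)}$. The policies $\gamma^0$ and $\gamma^1$ are fixed arbitrarily.*

Computing $v_n$ takes only $O(n/\log n)$ additional episodes.

**Theorem 2.8.** *Under (H1)–(H4), if $\kappa s>d/2$, then Algorithm 2.7 satisfies (2) with $\gamma=\gamma^*$. It is thus efficient for the optimal value $v^*$.*

**Proof :** 1. We first show that $\|\widetilde Q^{(m)}-Q^*\|_\infty\le C\varepsilon_m$ with probability at least $1-C2^{-m}$. We take $m$ large and drop it from $\varepsilon,\alpha,h$. Since $\kappa(p+1)>d/2$, we may assume $s\le p+1$. We have $h^d\le Cm^62^{-m\kappa/(1+\kappa)}$, so $\kappa s>d/2$ implies $h^s\le\varepsilon$.

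On each cell $c$, the function $Q_j^*$ is within $Ch^s$ of its Taylor polynomial. Let $\theta_{j,c}^k$ be the coefficients of the $k$-th iterate of the run minus those of this polynomial. Put $E_j^k=\max_c|\theta_{j,c}^k|$ and $E_T^k=0$, so that $E_j^0\le C$. The update reads
$$\theta_{j,c}^{k+1}=(I-\alpha\Sigma_{j,c})\,\theta_{j,c}^k+\alpha\,b_{j,c}^k+\alpha\,\zeta_{j,c}^{k+1},\qquad\Sigma_{j,c}=\mathbb E\big[\mathbf 1_c(Z_j)\,e(Z_j)e(Z_j)^\top\big],$$
where $\zeta$ is a martingale difference. By (H1), the eigenvalues of $\Sigma_{j,c}$ lie in $[c_1h^d,Ch^d]$ with $c_1>0$. Since the minimum over controls is 1-Lipschitz, $|b_{j,c}^k|\le Ch^d(h^s+E_{j+1}^k)$.

Fix $\Lambda$, and let $\tau$ be the first $k$ with $\max_jE_j^k>\Lambda$. For $k<\tau$ we have $|\zeta_{j,c}^{k+1}|\le C_\Lambda$ and $\mathbb E^k|\zeta_{j,c}^{k+1}|^2\le C_\Lambda h^d$. Hence the martingale sum
$$\sum_{i<\min(k,\tau)}\alpha(I-\alpha\Sigma_{j,c})^{k-1-i}\zeta_{j,c}^{i+1}$$
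has increments and total conditional variance at most $C_\Lambda\alpha$.

Freedman's inequality [Fre75] states that a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, exceeds $x$ with probability at most $\exp(-x^2/(2V+2bx))$. We apply it to each coordinate, and take a union bound over $k\le n_m$, $j$ and $c$. With probability at least $1-C2^{-m}$, all these sums are at most $C_\Lambda(\sqrt{\alpha m}+\alpha m)\le2C_\Lambda\varepsilon$.

On this event, with $\vartheta=c_1\alpha h^d$ and $k\le\min(\tau,n_m)$,
$$E_j^k\le C(1-\vartheta)^k+C\vartheta\sum_{i<k}(1-\vartheta)^{k-1-i}E_{j+1}^i+C'_\Lambda\varepsilon.$$
Backward induction on $j$ gives $E_j^k\le C_0(1-\vartheta/2)^k+C''_\Lambda\varepsilon$, with $C_0$ independent of $\Lambda$. The choice $\Lambda=C_0+1$ then forces $\tau>n_m$ for large $m$. Since $\vartheta n_m\ge c_1m^2$, the claim follows.

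2\. Let $\gamma$ be greedy for a function within $C\varepsilon$ of $Q^*$. By (H3), $\gamma_j$ differs from $\gamma_j^*$ on a set of volume at most $C\varepsilon^\kappa$. On this set, $Q_j^*(x,\gamma_j(x))-\min_uQ_j^*(x,u)\le C\varepsilon$. Summing these losses along a trajectory, and using the upper bounds in (H1), we obtain
$$\|Q^\gamma-Q^*\|_\infty+|v^\gamma-v^*|\le C\varepsilon^{1+\kappa}.$$
By (1) and Jensen's inequality, $\|w^\gamma-w^*\|^2\le C\varepsilon^\kappa$. Consequently $\mathbb E(\varphi^\gamma-\varphi^*)^2\le C\varepsilon^\kappa$.

3\. Condition on all the additional episodes, so that the $\gamma^k$ are deterministic. By the Borel-Cantelli lemma, step 2 almost surely applies to $\gamma^k$ for all large $k$, with $\varepsilon^{1+\kappa}=O(k^{-1/2}/\log k)$.

Since $s>d/2$, Lemma 2.4 and step 2 give $A_n^2=O((\log n)^{d+5}/n)$. With (H4), they give $B_n^2=O(n^{-c})$ for some $c>0$. The right side of (6) is therefore $o(1/n)$. Moreover,
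$$\frac1{t_n}\sum_{k<n}\rho_k\big(v^{\gamma^k}-v^*\big)=o(n^{-1/2}),\qquad\mathbb E\Big(\frac1{t_n}\sum_{k<n}\rho_k\big(\varphi^{\gamma^k}_{k+1}-\varphi^*_{k+1}\big)\Big)^2=o(1/n).$$
We remove the weights as in Theorem 2.5. Almost surely, the remainder in (2) has conditional mean square $o(1/n)$, which proves the theorem. □

**Remark 2.9. Checking (H4).** Assume (H1)–(H3), and let the $\pi_j$ be independent of the state, as in [BGRS06]. Suppose that translating any transition density by a small $y$ changes it by at most $C|y|^b$ in $L^1(\mathbb R^d)$, for some $b>0$. Then (H4) holds.

Indeed, for $j\ge1$ the densities of $X_j$, under sampling and under $\gamma^*$, inherit this bound. So does their ratio on $S$, which equals 1 when $j=0$. Also, $\gamma_j^*(x+y)\ne\gamma_j^*(x)$ forces $\operatorname{gap}_j(x)\le C|y|^{\min(s,1)}$. The bounded function $w_j^*(\cdot,u)$, extended by zero, thus has a power modulus of continuity in $L^1$, and hence in $L^2$. It belongs to $W^{s',2}$ for small $s'$.

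**Remark 2.10. Confidence intervals.** The random scaling method of [LLSS22] needs no density ratio either. Let $\hat\sigma_n^2=n^{-2}\sum_{k\le n}k^2(v_k-v_n)^2$, which can be updated recursively. In Theorems 2.5(i) and 2.8, with $v$ the target value, $k(v_k-v)-\sum_{i\le k}\varphi_i$ has (conditional) mean square $o(k)$. If $\operatorname{Var}\varphi>0$, Donsker's theorem therefore gives the pivotal limit
$$\frac{\sqrt n\,(v_n-v)}{\hat\sigma_n}\Longrightarrow\frac{\mathsf B_1}{\big(\int_0^1(\mathsf B_r-r\mathsf B_1)^2\,dr\big)^{1/2}},$$
where $\mathsf B$ is a standard Brownian motion.

**Remark 2.11. Scope.** The horizon is fixed as $n\to\infty$. Our constants grow at least exponentially with $T$, and the last term of (6) is smaller than $1/n$ only by a logarithm. We do not decide efficiency exactly at the thresholds. We also do not claim it for a single greedy run with a single bandwidth.

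## 3. Three Hard Tasks

In this section $S=[0,1]^d$ and $\mathbb U=\{0,1\}$. The tasks use small bumps with random coefficients, following [RTLV09]. For a smooth function $\beta$ supported inside the unit cube, $\beta_c$ denotes its copy rescaled to a cube $c$ of side $h$. A sum of the functions $h^s\beta_c$ over disjoint cubes, with bounded coefficients, has bounded $C^s$ norm. Each class below is defined by a large enough bound on the relevant norms, independent of $n$.

In the first two tasks, the policy is $\gamma\equiv1$ and $S$ is cut into $J=h^{-d}$ cubes. We take $|\beta|\le1$, $\int\beta=0$ and $\int\beta^2\ge3/4$. Given signs $\sigma_c,\sigma'_c$, we put
$$\delta=h^s,\qquad\delta'=h^{s'},\qquad\psi=\delta\sum_c\sigma_c\beta_c,\qquad\psi'=\delta'\sum_c\sigma'_c\beta_c .$$

3.1. **Known control probabilities.** When $\pi$ is known, importance sampling is $\sqrt n$-consistent without any smoothness, a point stressed in [RR97]. Below the threshold, its exponential dependence on the horizon cannot be avoided.

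**Theorem 3.1.** *Let $T\ge2$, $s,s'>0$ and $s+s'<d/2$. Consider the problems in which the controls are fair coin flips, $X_0,\dots,X_{T-1}$ are each uniform, $Q^\gamma$ and $w^\gamma$ have bounded $C^s$ and $C^{s'}$ norms, and $\operatorname{Var}\varphi^\gamma\le3$. For every sequence of estimators, the supremum over this class satisfies*
$$\liminf_{n\to\infty}\ \sup\ n\,\mathbb E(\hat v_n-v^\gamma)^2\ge2^{T-5}.$$

When $s+s'>d/2$, Theorem 2.5 gives the upper bound $3+o(1)$ for the same supremum.

**Proof :** 1. Let $X_0$ be uniform and, given $Z_0$, let $X_1$ have density $1+(2U_0-1)\psi'$. At the later dates, control 1 keeps the state and control 0 redraws it uniformly. All costs vanish, except that when $U_{T-1}=1$, the last cost is $\pm1$ with mean $\psi(X_{T-1})$.

Each $X_j$ is uniform under sampling. At date 0, $Q^\gamma$ and $w^\gamma$ do not depend on $x$. For $j\ge1$,
$$Q_j^\gamma(x,u)=u\,\psi(x),\qquad w_j^\gamma(x,u)=2u\,(1+\psi'(x)).$$
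The value is $v^\gamma=\delta\delta'(\int\beta^2)\,J^{-1}\sum_c\sigma_c\sigma'_c$, and $\operatorname{Var}\varphi^\gamma\to2$ as $h\to0$. We choose $J\sim n\log n$. Since $s+s'<d/2$, we have $n\delta^2\delta'^2\to\infty$.

2\. For $|\theta|\le1/2$, draw the pairs $(\sigma_c,\sigma'_c)$ independently with probabilities $(1+\theta\sigma_c\sigma'_c)/4$. We bound the Fisher information $I(\theta)$ of the data.

Condition on all the states, and on all the controls after date 0. Their law does not depend on the signs. Given the signs, the remaining observations are independent $\pm1$ variables. They are the nonzero costs, with means $\psi(X_{T-1}^k)$, and the variables $2U_0^k-1$, with means $\psi'(X_1^k)$. Let $N_c$ and $N'_c$ count the observations of each kind attached to cube $c$.

Under the prior, the observations attached to different cubes are independent. Relative to $\theta=0$, those of cube $c$ have likelihood $1+\theta m_cm'_c$, where $m_c$ and $m'_c$ are the posterior means of $\sigma_c$ and $\sigma'_c$ under $\theta=0$. These means are independent under $\theta=0$. The information in the cube is therefore at most $2\,\mathbb E_0m_c^2\,\mathbb E_0m_c'^2$.

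By Pinsker's inequality, $\mathbb E_0m_c^2$ is at most twice the mutual information between $\sigma_c$ and the $N_c$ costs. These are independent given $\sigma_c$, and each carries information at most $\delta^2$. So $\mathbb E_0m_c^2\le2N_c\delta^2$, and likewise $\mathbb E_0m_c'^2\le2N'_c\delta'^2$.

An episode has $U_1=\dots=U_{T-1}=1$ with probability $2^{1-T}$, and its two observations then share a cube. Any other pair shares a cube with probability $1/J$. Hence
$$I(\theta)\le8\delta^2\delta'^2\,\mathbb E\sum_cN_cN'_c\le8\delta^2\delta'^2\big(2^{1-T}n+n^2/J\big).$$

3\. Give $\theta$ a smooth prior density on $[-1/2,1/2]$, vanishing at the endpoints, with finite Fisher information $I_0$. By the van Trees inequality [GL95], every estimator of $\theta$ has Bayes risk at least $1/(\sup I+I_0)$. The Bayes risk for $\theta\,\delta\delta'\int\beta^2$ is thus at least $(1+o(1))(\int\beta^2)^2\,2^{T-4}/n$. This parameter differs from $v^\gamma$ by at most $\delta^2\delta'^2/J=o(1/n)$ in mean square. Since $(\int\beta^2)^2>1/2$, the theorem follows. □

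3.2. **Unknown control probabilities.** The next two proofs use priors with matching moments, as in [LNS99]. Suppose that two priors induce laws of the data whose total variation distance tends to zero. Suppose also that, with probability tending to one, they place the value in two sets at distance $2r_n$. Then, for large $n$, every estimator errs by at least $r_n$ with probability at least $1/4$ on some problem. We then call the error $r_n$ *unavoidable*.

The following bound shows that the exponent in Theorem 2.5(ii) is optimal for $d_0=d$. It concerns a single date, and extends to any horizon by adding dates with zero costs, uniform states and fair coin flips. The effect of a rough state density is discussed in [RLTV08], and moments are matched for discrete states in [ZBHK24]. We include a proof for completeness, without claiming priority.

**Proposition 3.2.** *Let $T=1$ and $\underline\pi=1/3$, with $\pi$ unknown. Consider the problems in which $X_0$ has a density with values in $[1/4,4]$, and $Q^\gamma$ and $w^\gamma$ have bounded $C^s$ and $C^{s'}$ norms. For every $\epsilon>0$, the error $n^{-(s+s')/d-\epsilon}$ is unavoidable.*

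**Proof :** Fix an integer $M\ge2$. The functions $p,p^2,\dots,p^M$ are linearly independent on $M$ distinct points of $[1,2]$. Normalizing a suitable signed measure on these points, we obtain a random variable $p\in[1,2]$ and a sign $\tau=\tau(p)$ such that
$$\mathbb E[\tau p]>0,\qquad\mathbb E[\tau p^i]=0\quad\text{for }2\le i\le M.$$
Draw independent copies $p_c$ and independent fair signs $\sigma_c$. The two priors set $\sigma'_c=\tau(p_c)\sigma_c$ and $\sigma'_c=-\tau(p_c)\sigma_c$.

Let $\pi_0(1\mid x)=1/(2+\psi'(x))$. On cube $c$, let $X_0$ have density $p_c(2+\psi')/(2\bar p)$, where $\bar p$ is the mean of the $p_c$. Control 0 costs nothing, and control 1 costs $\pm1$ with mean $\psi(x)$. For small $h$ these problems belong to the class, and
$$v^\gamma=\frac{\delta\delta'\int\beta^2}{2\bar p}\cdot\frac1J\sum_cp_c\sigma_c\sigma'_c .$$
By the law of large numbers, the priors separate the values by a constant times $\delta\delta'$.

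We may give the estimator a Poisson number of episodes with mean $2n\bar p$, since this number exceeds $n$ with probability tending to one. The cubes are then independent. Put $y=n/J$. In one cube, the configurations of $N$ episodes have density $e^{-2yp}p^N\,\Pi$ with respect to a fixed measure of mass $(2y)^N/N!$. Here $\Pi\le2^N$ is a product of $N$ factors. A factor is $1\pm\delta\sigma\beta_c(x)$ for control 1, and $1+\delta'\sigma'\beta_c(x)$ for control 0.

After averaging over $\sigma$, the two priors differ only through the coefficient of $\sigma\sigma'$ in $\Pi$. This coefficient vanishes for $N<2$. For $y\le1$, the $L^1$ distance in one cube is therefore at most
$$2\sum_{N\ge2}\frac{(4y)^N}{N!}\,\big|\mathbb E[\tau p^Ne^{-2yp}]\big|\le Cy^{M+1},$$
as one sees by expanding the exponential. With $J\sim n^{1+2/M}$, the sum over the cubes is $O(1/n)$. The separation is of order $n^{-(1+2/M)(s+s')/d}$, and $M$ is arbitrary. □

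3.3. **The optimal value.** The last task shows that the condition $\kappa s>d/2$ of Theorem 2.8 is sharp, even when $\pi$ is known.

**Theorem 3.3.** *Let $0<\kappa\le1$, $s>0$ and $\kappa s<d/2$. There are $b<1/2$ and a class of problems satisfying (H1)–(H4), with common constants and a common $s'>0$, on which the error $n^{-b}$ is unavoidable for $v^*$. One can take $T=1$, $X_0$ uniform, and fair coin flips as controls.*

**Proof :** 1. By assumption we can choose $(1+\kappa)s/(2s+d)<b_0<b<1/2$. Put
$$\varepsilon=n^{-b_0/(1+\kappa)},\qquad h=\varepsilon^{1/s},\qquad r=\varepsilon^{\kappa/d}.$$
Then $r/h\to\infty$, and $nh^d\varepsilon^2$ is a negative power of $n$. Place $J=\lfloor r/h\rfloor^d$ disjoint cubes of side $h$ in $[0,r]^d$.

Now let $0\le\beta\le1$ have maximum 1 and a nonzero gradient on $\{1/4\le\beta\le3/4\}$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,\sqrt d]$ and to 1 beyond $2\sqrt d$. Control 0 costs nothing, and control 1 costs $\pm1$ with mean
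$$q(x)=\varepsilon+c_0|x|^{d/\kappa}\chi(|x|/r)-\varepsilon\sum_c\theta_c\beta_c(x),\qquad\theta_c\in[0,\tfrac12]\cup\{2\},$$
where $c_0>0$ is small. Thus $\operatorname{gap}_0=|q|$ and $v^*=\int\min(q,0)$.

2\. The derivatives of order $i$ of the middle term are $O(|x|^{d/\kappa-i})$, uniformly in $r$. Since $d/\kappa>s$, (H2) holds uniformly.

For $y\ge\varepsilon/2$, the set $\{|q|\le y\}$ has volume at most $C(r^d+y^\kappa)\le Cy^\kappa$. For $y<\varepsilon/2$, it meets only the cubes with $\theta_c=2$, and has volume at most $Cr^dy/\varepsilon\le Cy^\kappa$. So (H3) holds uniformly, and so does (H4) by Remark 2.9.

3\. Take $M+1$ distinct points of $[0,1/2]$ together with the point 2. They carry a nonzero signed measure that annihilates the polynomials of degree at most $M$, and all its weights are nonzero. Its normalized positive and negative parts are two laws with the same first $M$ moments. Exactly one of them charges the point 2.

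Draw the $\theta_c$ independently from either law. Under one prior, $v^*=0$. Under the other, $v^*\le-c\,\varepsilon^{1+\kappa}=-c\,n^{-b_0}$ with probability tending to one.

4\. Condition on the states and controls, and let $x_1,\dots,x_N$ be the states in cube $c$ at which control 1 was used. Let $\mathcal L_\theta$ be the likelihood ratio of their costs with respect to $\theta_c=0$. Then
$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=\prod_{i\le N}\Big(1+\theta\theta'\,\frac{\varepsilon^2\beta_c(x_i)^2}{1-\varepsilon^2}\Big).$$
Integrate in $\theta$ and $\theta'$ against the difference of the two laws. The terms of degree at most $M$ vanish. The squared $L^1$ distance in the cube is therefore at most $\sum_{i>M}(8N\varepsilon^2)^i/i!$.

With probability tending to one, $N\le2nh^d+\log^2n$ in every cube. Then $N\varepsilon^2\le n^{-\iota}$ for some $\iota>0$ independent of $M$, and the total distance is $O(Jn^{-\iota(M+1)/2})$. Since $J$ is at most a fixed power of $n$, this tends to zero when $M$ is large enough. □
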